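# Nash Regret in Repeated Hedonic Skill Games: A Short Proof, a Counterexample, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with complementary skills must often choose teams while seeing only their own rewards. For this setting, Valizadeh and Telikani (2026) state that their algorithm `UCB-NE` has Nash regret $\mathcal O(n^3\sqrt{T\log(n^2T/\delta)})$. They define Nash regret as a time average, but their proof treats it as a cumulative sum. We settle both readings. For the average, the theorem has a two-line proof and holds with probability one, but it says nothing about learning. For the sum, which is the reading needed for convergence, the theorem is false: a two-agent game forces linear regret on every run. We then recover the cumulative bound in all hedonic skill games by changing the starting point and the tolerance of the algorithm's best-response routine. The regret becomes at most one with probability $1-\delta$, and neither change suffices alone.

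## Introduction

Teams of robots or workers can complete a task only when their members jointly hold the skills it requires. Hedonic Skill Games (HSGs) (Gourvès and Monaco 2024) model how self-interested agents form such teams. Valizadeh and Telikani (2026), henceforth VT, study the repeated game in which each agent observes only her own reward. Their main result, Theorem 2 in their paper, is the following.

**The regret theorem of VT.** *In any repeated HSG with $n$ agents, and for any $\delta\in(0,1]$, `UCB-NE` with $\varepsilon=1/T$ has Nash regret $\mathcal O(B)$ after $T$ rounds with probability at least $1-\delta$, where*

$$B=\sqrt{n^3T\log(n^2T/\delta)}\,\big(\sqrt{n^3}+1\big).$$

Their argument, the only one we know of, combines a concentration lemma, a split into rounds with small and large gaps, a counting step, and the Cauchy–Schwarz inequality. However, their Definition 2 divides the regret by $T$, while their proof does not. This leaves two statements to consider.

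With the regret as defined, we prove the theorem in full, using none of these steps (Theorem 1). **With the cumulative regret that VT evidently intend, we do not prove the theorem, because it is false** (Theorem 2). In its place we prove a stronger bound for a modified algorithm, with the same games, feedback, estimator, exploration bonus and arbitrary first round (Theorem 3). That proof uses only the symmetry of coalition labels and Hoeffding's inequality. Finally, we show that at tolerance $1/T$ no choice of equilibrium solver can rescue the original claim (Theorem 4).

## Related Work

*Hedonic Skill Games* were introduced by Gourvès and Monaco (2024, 2025), who showed that pure equilibria need not exist. We claim no novelty for Example 1 below. It is matching pennies written as a skill game, and as we recall, their non-existence example has the same form.

*Optimistic learning of equilibria* was developed for congestion games by Cui et al. (2022), and Nash regret in coalition formation was studied by Cohen and Agmon (2025). The best-response routine of VT has the same form as Algorithm 2 of Cui et al., who apply it to potential games and note that its output is always pure.

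*Uniform play* over candidate coalitions was observed to be an exact mixed equilibrium by Cohen (2026, Remark 1), in an additively separable model. Lemma 1 is that observation for HSGs. It is also a special case of the existence of symmetric equilibria (Nash 1951). Treating actions alike until the data separate them, as our repair does, is the idea behind action elimination (Even-Dar, Mannor, and Mansour 2006).

*Failures of independent learning* are known in other games. Remark 2 uses the fact that identical deterministic bandit learners move in lockstep (Hansen, Misra, and Pai 2021; Douglas, Provost, and Sundararajan 2024). Theorem 4 is close in spirit to Muthukumar, Phade, and Sahai (2020), who show that sampling noise prevents a class of no-regret learners from settling at a mixed equilibrium. Our proofs do not rely on any of these results.

## Preliminaries

Write $[q]=\{1,\dots,q\}$. An HSG has agents $N=[n]$ and finitely many tasks and skills. Agent $i$ holds a non-empty skill set $S_i$. Task $j$ requires a non-empty skill set $S_j$ and has value $v(j)>0$.

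Each agent picks a *label* $x_i\in[q]$, where $q\le n$, and agents with equal labels form a coalition. For a profile $\mathbf x\in[q]^n$, let $C$ be the coalition of agent $i$, let $S(C)=\bigcup_{i'\in C}S_{i'}$, and let $n_s(C)$ count the members of $C$ who hold skill $s$. Her utility is

$$u_i(\mathbf x)=\sum_{j:\,S_j\subseteq S(C)}\ \sum_{s\in S_i\cap S_j}\frac{v(j)}{|S_j|\,n_s(C)}.\tag{1}$$

This depends on the members of $C$ and not on its label.

**Example 1.** Let $n=q=2$, $S_1=\{a\}$ and $S_2=\{a,b\}$. There is one task, which requires $\{a,b\}$ and has value $1/2$. Each skill is therefore worth $1/4$, and Eq (1) gives Table 1.

| | $u_1$ | $u_2$ |
|---|---|---|
| Together ($x_1=x_2$) | $1/8$ | $3/8$ |
| Apart ($x_1\ne x_2$) | $0$ | $1/2$ |

Table 1: Utilities in Example 1.

When the agents are together, agent 2 gains $1/8$ by leaving. When they are apart, agent 1 gains $1/8$ by joining her.

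## Repeated Hedonic Skill Games with Bandit Feedback

In round $t$, the agents independently draw labels $x_i^t\sim\sigma_i^t$. Agent $i$ then sees only her reward $r_i^t\in[0,u_{\max}]$. Rewards are drawn afresh from a law determined by $\mathbf x^t$, and $r_i^t$ has mean $u_i(\mathbf x^t)$. Except in Theorem 1, we normalize $u_{\max}=1$, as VT do in their concentration argument.

**Stability Concepts** For a mixed profile $\sigma$, put $U_i(\sigma)=\mathbb E_{\mathbf x\sim\sigma}[u_i(\mathbf x)]$ and

$$g_i(\sigma)=\max_{\ell\in[q]}U_i(\ell,\sigma_{-i})-U_i(\sigma),\qquad \Delta(\sigma)=\max_{i\in N}g_i(\sigma).$$

By linearity, $g_i(\sigma)$ is also the largest gain from a mixed deviation. The profile is an *$\varepsilon$-approximate Nash equilibrium* ($\varepsilon$-NE) if $\Delta(\sigma)\le\varepsilon$.

**Regret Minimization** VT use one symbol for two quantities, which we keep apart.

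**Definition 1.** *The* average *and* cumulative *Nash regrets are*

$$\mathcal R^T=n\max_{i\in N}\frac1T\sum_{t=1}^Tg_i(\sigma^t),\qquad \mathcal C^T=\sum_{t=1}^T\Delta(\sigma^t).$$

The first is the total over agents of the quantity in VT's Definition 2. The second is the quantity in their proof. Since every $g_i$ is non-negative,

$$\mathcal C^T\le\sum_{i\in N}\sum_{t=1}^Tg_i(\sigma^t)\le T\,\mathcal R^T\le n\,\mathcal C^T.\tag{2}$$

By Eq (2), our conclusions are unchanged if $n\max_i$ is replaced by $\sum_i$ in $\mathcal R^T$.

**Bandit Feedback** Let $f_{i,\ell}^t$ count the rounds up to $t$ in which agent $i$ picked $\ell$, and let $L=\log(4(n^2+1)T/\delta)\ge1$. The estimator and exploration bonus of VT are

$$\hat u_i^t(\ell)=\frac{\sum_{\tau\le t}r_i^\tau\,\mathbf 1\{x_i^\tau=\ell\}}{f_{i,\ell}^t\vee1},\qquad \hat b_i^t(\ell)=\sqrt{\frac{n^3L}{f_{i,\ell}^t\vee1}}.\tag{3}$$

The *index* of label $\ell$ is $\hat{\mathcal U}_i^t(\ell)=\hat u_i^t(\ell)+\hat b_i^t(\ell)$. In the *index game* of round $t$, agent $i$ has payoff $\hat{\mathcal U}_i^t(x_i)$.

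## Regret Bounds and Convergence Guarantees

`UCB-NE` starts from an arbitrary mixed profile $\sigma^1$. After round $t$, it obtains $\sigma^{t+1}$ by running a routine called $\varepsilon$-BRD on the index game. The routine begins at an arbitrary pure profile. While some agent can gain more than $\varepsilon$, it moves an agent with the largest gain to her best label. An agent's index depends only on her own label, so each agent moves at most once.

Our repair makes two changes to this routine. It begins at the profile $\sigma^\circ$ in which every agent is uniform on $[q]$. It also replaces the tolerance $1/T$ of agent $i$ by $2\max_\ell\hat b_i^t(\ell)$. Each agent can run the resulting rule on her own.

> **Algorithm 1: Repaired `UCB-NE`, for agent $i$**
>
> **Input:** $n$, $q$, $T$, $\delta$, and an arbitrary $\sigma_i^1$.
>
> For $t=1,\dots,T$:
>
> 1. Play $x_i^t\sim\sigma_i^t$, observe $r_i^t$, and update the indices by Eq (3).
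> 2. Test whether
> $$\max_\ell\hat{\mathcal U}_i^t(\ell)-\frac1q\sum_\ell\hat{\mathcal U}_i^t(\ell)\le2\max_\ell\hat b_i^t(\ell).$$
> 3. If so, let $\sigma_i^{t+1}$ be uniform on $[q]$. Otherwise, let it be a point mass on a label of largest index.

## Theoretical Analysis

We begin with the regret theorem under VT's own definition of regret.

**Theorem 1.** *In every repeated HSG, for every $T\ge1$ and $\delta\in(0,1]$, every run of `UCB-NE` satisfies $\mathcal R^T\le u_{\max}B$.*

*Proof.* If $n=1$, then $q=1$ and $\mathcal R^T=0$. Otherwise $B\ge n$, and $g_i\le u_{\max}$ gives $\mathcal R^T\le n\,u_{\max}\le u_{\max}B$. □

This proof applies to any algorithm, so the statement carries no information about learning. The convergence claims of VT need the bound for $\mathcal C^T$, and that bound fails.

**Theorem 2.** *In the game of Example 1, every run of `UCB-NE` satisfies*

$$\mathcal C^T\ge\frac{T-1}{8},$$

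*whatever the initialization, tie-breaking, tolerance, indices and reward noise.*

*Proof.* The routine $\varepsilon$-BRD begins at a pure profile and makes only pure moves, so $\sigma^t$ is pure for all $t\ge2$. By Table 1, every pure profile has $\Delta=1/8$. □

For $n=2$ and fixed $\delta<1$, we have $B=\mathcal O(\sqrt{T\log T})$. The cumulative bound thus fails on every run once $T$ is large, even if its constant may depend on the game. By Eq (2), the average regret does not tend to zero either.

**Remark 1.** Example 1 also locates the errors in VT's analysis.

Their Lemma 2 places one estimate per label within one bonus of the mean utility of *every* profile using that label. But agent 1's means at $(\ell,1)$ and $(\ell,2)$ differ by $1/8$. For large $T$, her most played label ends with a bonus below $1/16$, so the lemma cannot hold.

The proof of their Theorem 1 assumes that an improving move raises social welfare, whereas welfare in Table 1 is constant. That theorem fails too: from a pure $\sigma^1$, no iterate is an $\varepsilon$-NE for any $\varepsilon<1/8$.

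**Remark 2.** Linear regret can occur even with singleton agents and singleton tasks, where pure equilibria exist. Take $n=q=2$, one skill held by both agents, one task of value $1$ requiring that skill, and noiseless rewards. Start the play, and every call of $\varepsilon$-BRD, at $(1,1)$.

If the agents have been together so far, their indices coincide. The routine then returns $(2,2)$ if the index of label 2 exceeds that of label 1 by more than $\varepsilon$, and $(1,1)$ otherwise. By induction they never separate. Each earns $1/2$ and would earn $1$ alone, so $\mathcal C^T=T/2$.

We now turn to the repair, which rests on the symmetry noted by Cohen (2026).

**Lemma 1.** *In every HSG, $\mu_i:=U_i(\ell,\sigma^\circ_{-i})$ does not depend on $\ell$. Hence $\Delta(\sigma^\circ)=0$.*

*Proof.* Whichever label agent $i$ picks, each other agent joins her independently with probability $1/q$. Her coalition therefore has the same law for every $\ell$, and by Eq (1) so does her utility. □

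Lemma 1 already shows that always playing $\sigma^\circ$ has zero Nash regret. The next theorem shows that the repaired algorithm stays at this profile. Its only outside ingredient is Hoeffding's inequality (Hoeffding 1963): if $Z$ is a sum of $h$ independent $[0,1]$-valued variables and $z>0$, then each of the events $Z-\mathbb EZ\ge z$ and $Z-\mathbb EZ\le-z$ has probability at most $e^{-2z^2/h}$.

**Theorem 3.** *In every repeated HSG, for every $\sigma^1$, $T\ge1$ and $\delta\in(0,1]$, the following holds with probability at least $1-\delta$ when all agents run Algorithm 1. The profiles $\sigma^2,\dots,\sigma^{T+1}$ are exact Nash equilibria, and so*

$$\mathcal C^T=\Delta(\sigma^1)\le1.$$

*In particular, both $\mathcal C^T$ and $T\mathcal R^T$ are at most $B$.*

*Proof.* If $n=1$, every gap is zero, so let $n\ge2$. Consider the reference process that plays $\sigma^1$ once and $\sigma^\circ$ forever after. Driven by the same randomness, Algorithm 1 agrees with this process until some test fails. By Lemma 1, it suffices to show that the reference process passes all tests up to round $T$ with probability at least $1-\delta$.

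Fix $i$ and $\ell$. In the reference process, let $Y_1,Y_2,\dots$ be the rewards of agent $i$ in the successive rounds $t\ge2$ in which she picks $\ell$. These are independent and identically distributed with mean $\mu_i$. By Hoeffding's inequality and a union bound,

$$|Y_1+\dots+Y_h-h\mu_i|\le\sqrt{hL}\qquad\text{for all }i\in N,\ \ell\in[q],\ h\in[T],\tag{4}$$

except with probability at most $2n^2Te^{-2L}\le\delta$.

Assume Eq (4), fix $t\le T$, and write $f=f_{i,\ell}^t$. Round 1 contributes at most one further sample. So for $f\ge1$,

$$|\hat u_i^t(\ell)-\mu_i|\le\frac{1+\sqrt{fL}}{f}\le2\sqrt{L/f}\le\hat b_i^t(\ell).$$

For $f=0$, the left side is $\mu_i\le1\le\hat b_i^t(\ell)$. All indices of agent $i$ therefore lie in the interval $[\mu_i,\ \mu_i+2\max_\ell\hat b_i^t(\ell)]$, and her test passes.

The last assertion follows from Eq (2) and $n\le B$. □

Theorem 2 shows that changing the tolerance alone does not help. Changing the starting point alone does not help either, because the routine would still return a $(1/T)$-NE of the index game. The next theorem rules out every rule of that kind, including index maximization with random tie-breaking.

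**Theorem 4.** *In Example 1, let $r_i^t=2\xi_tu_i(\mathbf x^t)$, where $\xi_t\in\{0,1\}$ is a fresh fair coin tossed after the labels are drawn. Suppose that each $\sigma^{t+1}$ is a $(1/T)$-NE, pure or mixed, of the index game of round $t$. Let $T\ge11$ and $K=\lfloor T/11\rfloor$. Then $\mathcal C^T\ge K/256$ with probability at least $1-e^{-K/8}$.*

*Proof.* For a profile $\sigma$, put $\alpha=\sigma_1(1)-\sigma_1(2)$ and $\beta=\sigma_2(1)-\sigma_2(2)$. The agents meet with probability $(1+\alpha\beta)/2$. Table 1 gives $g_1=(|\beta|-\alpha\beta)/16$ and $g_2=(|\alpha|+\alpha\beta)/16$, so

$$\Delta(\sigma)\ge\frac{g_1+g_2}{2}\ge\frac{|\beta|}{32}.\tag{5}$$

Let $D_t=\hat{\mathcal U}_2^t(1)-\hat{\mathcal U}_2^t(2)$. If $|D_t|>4/T$, then $\sigma_2^{t+1}$ puts mass less than $1/4$ on the label of smaller index. In that case $|\beta|>1/2$, and Eq (5) gives $\Delta(\sigma^{t+1})>1/64$.

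Fix $t\le K$ and condition on everything before the toss of $\xi_t$. Agent 2 has utility at least $3/8$ and has used her current label at most $t$ times. The two possible values of $D_t$ thus differ by at least $3/(4t)>8/T$. Hence at least one outcome of the coin gives $|D_t|>4/T$. Designate the smallest such outcome before the toss.

Given the past, the designated outcome occurs with probability $1/2$. The number of rounds $t\le K$ in which it occurs is therefore binomial with parameters $K$ and $1/2$. By Hoeffding's inequality, this number is at least $K/4$ with probability at least $1-e^{-K/8}$. Since $K+1\le T$, each such round adds at least $1/64$ to $\mathcal C^T$. □

## Conclusion and Future Work

The regret theorem of VT is immediate for average regret and false for cumulative regret. The cumulative bound holds in every HSG once the best-response routine starts from uniform play and ignores index differences that noise can explain.

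This guarantee comes from symmetry and should not be read as evidence that agents learn good teams. For example, let $q=n$, give each agent one distinct skill, and let a single task of value $1$ require all $n$ skills. Uniform play has zero Nash regret and expected welfare $n^{1-n}$, while the grand coalition is a pure equilibrium with welfare $1$. A more informative goal for future work is to bound Nash regret together with lost welfare, or to require pure equilibria in the subclasses where they exist.
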